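\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Exact unbiasedness of tests for exponentiality beyond the IFRA class: a sharp threshold for normalized dynamic survival extropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized dynamic survival extropy (NDSE) and the mean time to failure under age replacement define two ageing classes, INDSE and DMTTF, which are larger than the IFRA class. Exact tests of exponentiality are used against both, but the classical proof that such tests are unbiased stops at IFRA. We study a family that contains the NDSE test of Kandpal and Gupta and the cumulative total time on test procedure, for complete samples of continuous lifetimes. At each fixed level and for all sufficiently large samples, the power exceeds the level simultaneously at every non-exponential member of either class, and the exponential law is least favourable in the dual classes. These inequalities have no error term. As the level $\alpha$ tends to zero, there is a sharp transition. The NDSE test is unbiased against INDSE for all $n\ge (K+o(1))\log(1/\alpha)$ and biased for all $3\le n\le (K-o(1))\log(1/\alpha)$, with an explicit constant $K\approx17.8$. For total time on test against DMTTF, $K\approx4.79$. Mean residual life behaves differently. Any test that is unbiased against decreasing mean residual life has a power function with zero slope at the exponential law, so its local asymptotic power is at most that of a two-sided test.
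\end{abstract}

\section{Introduction}

\citet{lad} introduced extropy as a dual of Shannon's entropy, and \citet{jah} studied its cumulative residual version $-\frac12\int_0^\infty\bar F^2$. \citet{kg} evaluated this measure at the time of the first in-service failure of an item that is replaced at age $t$. They obtained the normalized dynamic survival extropy (NDSE)
\[
\eta(t)=-\frac12\,\frac{\int_0^t\bar F^2(u)\,\dd u}{1-\bar F^2(t)}.
\]
The mean of the same failure time is $\int_0^t\bar F/F(t)$, the mean time to failure of \citet{bp65}. We treat the two functions together. Throughout, a life distribution is a continuous distribution function with $F(0)=0$, and monotonicity is meant in the weak sense.

\begin{definition}
For $\theta>0$ let
\[
\mu_\theta(t)=\frac{\theta\int_0^t\bar F^\theta(u)\,\dd u}{1-\bar F^\theta(t)},\qquad F(t)>0.
\]
We write $F\in\cA_\theta$ if $\mu_\theta$ is decreasing, and $F\in\cA_\theta^*$ if it is increasing.
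\end{definition}

Thus $\cA_1$ is the decreasing mean time to failure (DMTTF) class; see \citet{kle}. Since $\eta=-\mu_2/4$, the classes $\cA_2$ and $\cA_2^*$ are the increasing and decreasing NDSE classes, INDSE and DNDSE. Tests of exponentiality against DMTTF were given by \citet{kay} and \citet{ka}, and against INDSE by \citet{kg}. For an integer $r\ge2$ and a random sample of size $n\ge r$, we consider
\begin{equation}\label{T}
T_n=\frac{U_n}{\bar X},\qquad U_n=\binom nr^{-1}\sum_{i_1<\dots<i_r}\min(X_{i_1},\dots,X_{i_r}).
\end{equation}
For $r=3$, the NDSE statistic of \citet{kg} is $\widehat\Delta^*=1-3T_n$. For $r=2$, $T_n$ is equivalent to the cumulative total time on test statistic \citep{hp75} and to the Gini statistic \citep{gg}. The \emph{exact test} of level $\alpha$ rejects when $T_n>x$, where $x$ is the upper $\alpha$ point of $T_n$ under exponentiality.

An exact critical value does not guarantee that an ageing distribution is rejected at least as often as an exponential one, that is, that the test is \emph{unbiased}. For the increasing failure rate average (IFRA) class this is classical; see \citet{bp66}, \citet{mop} and \citet{bd}. The proof writes the sample as a transformed exponential sample and shows that the transformation increases the statistic for every outcome. \citet{hp72} argued in the same way for their own test against new better than used alternatives, and \citet{lao} develop the method for general transform orders. We know of no corresponding result for \eqref{T} on DMTTF or INDSE. Asymptotic normality cannot supply one, since at every sample size these classes contain laws arbitrarily close to the exponential.

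In this paper we prove the following for $0<\theta<r+1$, with an explicit constant $I^*=I^*(r,\theta)>0$ and any $\varepsilon>0$.
\begin{enumerate}
\item If $n$ is large and $e^{-n(I^*-\varepsilon)}\le\alpha\le1-\varepsilon$, the power exceeds $\alpha$ at every non-exponential $F\in\cA_\theta$. In a range of levels that includes every fixed $\alpha$, the test also has size exactly $\alpha$ on the whole of $\cA^*_\theta$ (Theorem \ref{main}).
\item If $n$ is large and $\alpha\le e^{-n(I^*+\varepsilon)}$, the test is biased against $\cA_\theta$ (Theorem \ref{bias}). Hence, as $\alpha\to0$, unbiasedness begins at $n\sim\log(1/\alpha)/I^*$ (Corollary \ref{sharp}).
\item Against decreasing mean residual life (DMRL), no test with a non-zero slope at the exponential law is unbiased, at any sample size (Theorem \ref{dmrl}).
\end{enumerate}
The second statement shows that the first cannot be proved outcome by outcome, because such a proof would apply at every level. Instead we write the quantile function as a mixture of elementary perturbations, one for each age, and compare their gains and losses on average. Every error is kept proportional to the size of the perturbation, which is what makes the final inequality exact.

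Section \ref{s2} describes the statistic and its null distribution and defines $I^*$. Section \ref{s3} proves unbiasedness, Section \ref{s4} treats small levels, and Section \ref{s5} treats DMRL alternatives. Numerical values are in Section \ref{s6}.

We begin with the mixture representation. Let $Q(s)=\inf\{t:\bar F(t)<e^{-s}\}$, so that $Q(E)$ has law $F$ when $E$ is standard exponential. The measure $\dd Q$ includes an atom $Q(0)$ at zero. Put
\[
b(a)=\frac{e^{\theta a}-1}{\theta},\qquad \rho_a(s)=\min(s,a)-b(a)\one(s\ge a).
\]

\begin{lemma}\label{rep}
Let $F\in\cA_\theta$ and $\sigma=1$, or let $F\in\cA_\theta^*$ and $\sigma=-1$. Fix $J>0$. After a change of scale of $F$, there is a measure $\nu$ on $(0,\infty)$, finite on compact sets and zero only if $F$ is exponential, such that for $s>0$
\begin{equation}\label{mix}
Q(s)=s+\sigma\xi(s)+\sigma\int_{(J,\infty)}(\rho_a(s)-s)\,\nu(\dd a),\qquad \xi(s)=\int_{(0,J]}\rho_a(s)\,\nu(\dd a).
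\end{equation}
The function $Q_J(s)=s+\sigma\xi(s)$ equals $Q$ on $(0,J]$ and has slope one afterwards. With $\delta=\int_{(0,J]}a^2\nu(\dd a)$ and a constant $C$ depending only on $\theta$ and $J$,
\begin{equation}\label{size}
Q(J)\le b(J),\qquad \delta\le C,\qquad \|\xi\|_\infty\le C\sqrt\delta .
\end{equation}
\end{lemma}

\begin{proof}
The function $m(s)=\mu_\theta(Q(s))$ is positive, finite, right-continuous and monotone on $(0,\infty)$. Choose the scale so that $m(J)=1$, and let $\nu=-\sigma\,\dd m$. Computing $\E\min\{Q(E/\theta),Q(s)\}$ in two ways gives
\begin{equation}\label{mQ}
\int_{[0,s]}e^{-\theta u}\,\dd Q(u)=m(s)\,\frac{1-e^{-\theta s}}{\theta},
\qquad\text{and hence}\qquad \dd Q=m\,\dd s+b\,\dd m\quad\text{on }(0,\infty).
\end{equation}
The integral lies between $e^{-\theta s}Q(s)$ and $Q(s)$. Therefore $Q(J)\le b(J)$, $sm(s)\le C$ on $(0,J]$, and $Q(s)-sm(s)\to0$ as $s\downarrow0$. Integrating \eqref{mQ}, we obtain
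\[
Q(s)=sm(s)+\int_{(0,s]}(b(a)-a)\,\dd m(a),
\]
which is \eqref{mix}. Also $\delta=2\int_0^Js|m(s)-1|\,\dd s\le C$.

For $a\le J$ we have $\int_0^{b(J)}|\rho_a|\le Ca^2$, so $\int_0^{b(J)}|\xi|\le C\delta$. Let $s\le J$. As $Q_J$ is increasing, $|\xi(u)|\ge|Q(s)-u|$ for $u$ between $s$ and $Q(s)$. Integrating over this interval gives $\xi(s)^2/2\le C\delta$. Finally, $\xi$ is constant on $[J,\infty)$.
\end{proof}

\begin{remark}\rm
By \eqref{mQ}, $F\in\cA_\theta$ if and only if $\dd Q\le m\,\dd s$ on $(0,\infty)$. In that case $\int_{[0,u]}e^{-\theta v}\{\dd Q(v)-m(s)\dd v\}\ge0$ for all $u\le s$. Inserting the decreasing weight $e^{-(\theta'-\theta)v}$ shows that $\mu_{\theta'}(Q(s))\ge m(s)$ for $\theta'>\theta$. So the classes $\cA_\theta$ increase with $\theta$. The same argument with $\theta=0$ and $m(s)=Q(s)/s$ shows that they all contain IFRA.
\end{remark}

\section{The exact test for exponentiality}\label{s2}

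\subsection{Test statistic}

Let $X_i=Q(E_i)$, where $E_1,\dots,E_n$ are independent standard exponentials. Order them as $E_{[1]}>\dots>E_{[n]}$ and put $E_{[n+1]}=0$. The normalized spacings $Z_k=k(E_{[k]}-E_{[k+1]})$ are again independent standard exponentials. Let $N(s)=\#\{i:E_i\ge s\}$. For a critical value $x\in(0,1)$, set $A_0=0$ and
\[
w_k=\binom{k-1}{r-1}\Big/\binom{n-1}{r-1},\qquad v_k=w_k-x,\qquad A_k=kv_k,\qquad B_k=A_k-A_{k-1}=rw_k-x .
\]
The $w_k$ increase from $w_1=0$ to $w_n=1$, and $0\le (k/n)^{r-1}-w_k=O(1/n)$. Define
\[
L(f)=\sum_{k=1}^nB_kf(E_{[k]}).
\]
If $f$ is the distribution function of a signed measure on $[0,\infty)$, then $L(f)=\int A_{N(s)}\,\dd f(s)$. The $k$th largest observation is the minimum of $\binom{k-1}{r-1}$ subsets of size $r$, so $L(Q)=n(U_n-x\bar X)$. Thus the test rejects exactly when $L(Q)>0$.

Write $S_k=\sum_{j\le k}v_jZ_j$, and let $p_k$ be its density. It is log-concave, being a convolution of log-concave laws. Under the standard exponential law,
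\[
L(Q)=S:=S_n=\int_0^\infty A_{N(s)}\,\dd s,
\]
and the level is $\alpha=P(S>0)$. In the setting of Lemma \ref{rep},
\begin{equation}\label{dec}
L(Q_J)=S+\sigma D,\qquad L(Q)=L(Q_J)+\sigma\int_{(J,\infty)}(R_a-S)\,\nu(\dd a),
\end{equation}
where $D=L(\xi)=\int_{(0,J]}R_a\,\nu(\dd a)$ and
\begin{equation}\label{R}
R_a=L(\rho_a)=\int_0^aA_{N(s)}\,\dd s-b(a)A_{N(a)}=\sum_{k>N(a)}B_kE_{[k]}-(b(a)-a)A_{N(a)} .
\end{equation}
Finally, let $k_0$ be the least $k$ with $v_k>0$, and put $\tau=E_{[k_0]}$. Then $k_0>xn$, and $A_{N(a)}>0$ if and only if $a\le\tau$.

\subsection{Distribution of the test statistic}

We parametrize the critical value by $z\in(-1,1)$. Let
\begin{equation}\label{par}
\phi=\int_0^1\frac{\dd y}{1-zy^{r-1}},\qquad \lambda(y)=\phi\,(1-zy^{r-1}),\qquad x=\int_0^1\frac{y^{r-1}}{\lambda(y)}\,\dd y=\frac{\phi-1}{z\phi},
\end{equation}
and put $\beta=z\phi$ and $\ell=\lambda(1)=(1-z)\phi$. The functions $1/\lambda$ are probability densities on $[0,1]$ with monotone likelihood ratio. So $x$ is strictly increasing in $z$. It equals $1/r$ at $z=0$ and tends to $1$ as $z\uparrow1$. We may therefore regard all these quantities as functions of $x$. They satisfy
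\begin{equation}\label{cent}
\lambda(y)=1-\beta(y^{r-1}-x),\qquad \int_0^1\frac{y^{r-1}-x}{\lambda(y)}\,\dd y=0 .
\end{equation}
Define
\begin{equation}\label{ITheta}
I(x)=\int_0^1\log\lambda(y)\,\dd y=\log\ell+(r-1)(\phi-1),\qquad \Theta(x)=\ell\,\frac{r-x}{1-x}.
\end{equation}
By \eqref{cent}, $I'(x)=\beta$. Hence $I$ increases strictly on $[1/r,1)$, starting from $I(1/r)=0$.

\begin{lemma}
On $[1/r,1)$, the function $\Theta$ decreases strictly from $r+1$ to $0$.
\end{lemma}

\begin{proof}
Since $1-x=(1-\ell)/(z\phi)$,
\[
\Theta=\ell+(r-1)\,\frac{(1-z)\phi^2}{(1-\ell)/z}.
\]
We have $\phi=\sum_{j\ge0}\phi_jz^j$ with $\phi_j=1/((r-1)j+1)$. Thus $(1-\ell)/z=\sum(\phi_j-\phi_{j+1})z^j$ is positive and increasing on $[0,1)$, and $\ell$ is strictly decreasing. Next, $(j+1)\phi_{j+1}-j\phi_j=\phi_j\phi_{j+1}\le\phi_j/2$. This gives $2(1-z)\,\dd\phi/\dd z\le\phi$, so $(1-z)\phi^2$ decreases. At $z=0$ we have $\Theta=r+1$. As $z\uparrow1$, $\phi=O(\log\frac1{1-z})$ and $\Theta\to0$.
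\end{proof}

\begin{definition}
For $0<\theta<r+1$, let $x^*\in(1/r,1)$ be the unique solution of $\Theta(x^*)=\theta$, and let $I^*=I(x^*)$.
\end{definition}

We assume $0<\theta<r+1$ from now on. To describe samples near the boundary $S=0$, we use Cram\'er's change of measure as in \citet{br}:
\[
\dd\widetilde P=M^{-1}e^{\beta S}\,\dd P,\qquad M=\prod_{k=1}^n(1-\beta v_k)^{-1}.
\]
Under $\widetilde P$ the $Z_k$ are independent exponentials with rates $1-\beta v_k=\phi\,(1-zw_k)$. Let $y(s)$ solve $y'=-y\lambda(y)$ with $y(0)=1$. For $0<h<J$ put
\[
\cG=\bigl\{|N(s)/n-y(s)|\le h^2\ \text{ for all } s\in[h,J]\bigr\}.
\]

\begin{lemma}\label{tilt}
The following hold for large $n$, uniformly for $z$ in a compact subset of $(-1,1)$.
\begin{enumerate}
\item[(a)] $M=e^{-nI(x)+O(1)}$. On any fixed bounded interval, $p_n\ge cM/\sqrt n$ for some $c>0$. In particular, $n^{-1}\log P(S>0)\to-I(x)$ for $x\ge1/r$.
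\item[(b)] For fixed $h$ and $J$ there are $\gamma>0$ and an event $\cG_0\subset\cG$, determined by $Z_2,\dots,Z_n$, with $\widetilde P(\cG_0^c)\le e^{-2\gamma n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rates are bounded away from zero and infinity. Riemann sums and \eqref{cent} give the estimate of $M$, and show that under $\widetilde P$ the variable $S$ has mean $O(1)$ and variance of order $n$. A log-concave density on the line with mean $0$ and variance $1$ is bounded below on $[-1/9,1/9]$ by an absolute positive constant \citep[Theorem 5.14]{lv}. So the density $M^{-1}e^{\beta u}p_n(u)$ is at least $c/\sqrt n$ on bounded intervals. Together with $P(S>0)\le M$ for $\beta\ge0$, this proves (a).

For $k\ge ny(J+1)$, the variable $E_{[k]}=\sum_{j\ge k}Z_j/j$ has $\widetilde P$-mean
\[
\int_{k/n}^1\frac{\dd u}{u\lambda(u)}+O(1/n)=y^{-1}(k/n)+O(1/n).
\]
Let $\cG_0$ be the event that $|E_{[k]}-y^{-1}(k/n)|\le\varepsilon$ for all such $k$. By Bernstein's inequality and a union bound, its complement has exponentially small probability. For small $\varepsilon$, on $\cG_0$ we have $ny(s+\varepsilon)-1\le N(s)\le ny(s-\varepsilon)$ for $s\in[h,J]$. Hence $\cG_0\subset\cG$ if $\varepsilon$ is small enough and $n$ is large.
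\end{proof}

\section{Unbiasedness of the exact test}\label{s3}

Replacing $N(s)/n$ by $y(s)$ in \eqref{R} leads to the functions
\[
\bar A(s)=y(s)^r-xy(s),\qquad d(a)=\int_0^a\bar A(s)\,\dd s-b(a)\bar A(a).
\]
By \eqref{cent}, $\int_0^\infty\bar A=0$.

\begin{lemma}\label{drift}
Let $x_1\in(1/r,x^*)$. There is $x_0<1/r$ such that, for every $J$, there is $c>0$ with $d(a)\ge ca^2$ for all $a\in(0,J]$ and $x\in\cX:=[x_0,x_1]$. Moreover, uniformly on $\cX$ as $a\downarrow0$,
\begin{equation}\label{d0}
d(a)=\tfrac12\{\ell(r-x)-\theta(1-x)\}a^2+O(a^3).
\end{equation}
\end{lemma}

\begin{proof}
Since $b'=1+\theta b$,
\[
d'(a)=b(a)\,y(a)\,q\bigl(y(a)^{r-1}-x\bigr),\qquad q(v)=(1-\beta v)(rv+(r-1)x)-\theta v .
\]
Here $q(1-x)=\ell(r-x)-\theta(1-x)=(1-x)(\Theta(x)-\theta)$, which gives \eqref{d0}. For $x\in[1/r,x_1]$, the function $q$ is concave and is positive at $0$ and at $1-x$. Hence $q>0$ on $[0,1-x]$. By continuity, this remains true for $x$ slightly below $1/r$. So $d(a)>0$ whenever $a>0$ and $\bar A(a)\ge0$. If $\bar A(a)<0$, then $\bar A<0$ on $[a,\infty)$, and $d(a)=-\int_a^\infty\bar A-b(a)\bar A(a)>0$. Thus $d(a)/a^2$ extends to a positive continuous function on $\cX\times[0,J]$.
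\end{proof}

Fix such an interval $\cX$. In the rest of this section, $x\in\cX$ and $F$ is as in Lemma \ref{rep}. The positive constants $c,C$ may depend on $r,\theta,\cX$ and $J$, but not on $h,n,x$ or $F$. The phrase ``for large $n$'' is always uniform in $x$ and $F$.

\subsection{Perturbations at bounded ages}

\begin{lemma}\label{head}
Let $J$ be so large that $y(J)\le x/4$ on $\cX$. There is $\beta_0>0$ such that, for large $n$ and whenever $\sigma\beta\ge-\beta_0$,
\[
\sigma\bigl\{P(L(Q_J)>0)-P(S>0)\bigr\}\ge c\,\delta M/\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $h>0$ be small and $n\ge h^{-2}$. On $\cG$,
\begin{equation}\label{close}
|A_{N(s)}/n-\bar A(s)|\le Ch^2\ \text{ on }[h,J],\qquad |A_{N(s)}/n-\bar A(s)|\le Ch\ \text{ on }[0,h].
\end{equation}
Steps 1 and 2 show that, for a sufficiently small fixed $h$ and large $n$,
\begin{equation}\label{onG}
\sigma\bigl\{P(S+\sigma D>0,\ \cG)-P(S+\sigma\delta>0,\ \cG)\bigr\}\ge0 .
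\end{equation}

\emph{Step 1: the case $\delta\ge\sqrt h$.} The measure $\dd\xi=\sigma(\dd Q-\dd s)$ on $[0,J]$ has total variation at most $b(J)+J$. By Fubini's theorem,
\[
\int_{[0,J]}\bar A\,\dd\xi=-\int_0^\infty\xi\bar A'\,\dd s=\int_{(0,J]}d(a)\,\nu(\dd a)\ge c\delta .
\]
So \eqref{close} gives $D\ge n(c\delta-Ch)\ge\delta$ on $\cG$, and \eqref{onG} follows.

\emph{Step 2: the case $\delta<\sqrt h$.} By \eqref{size}, $\|\xi\|_\infty\le Ch^{1/4}$, and hence $|D|\le Cnh^{1/4}$. For $u\in[0,1]$ let
\[
H_u=\int_0^JA_{N(s)}\,\dd s+\sigma\{uD+(1-u)\delta\}.
\]
Since $\int_0^J\bar A=-\int_J^\infty\bar A\ge c$, we have $H_u\ge cn$ on $\cG$ when $h$ is small.

Condition on the variables $\min(E_i,J)$. They determine $\cG$, $H_u$ and $k=N(J)$. By lack of memory, $-\int_J^\infty A_{N(s)}\dd s$ then has the law of $-S_k$. Call its distribution function $G_k$ and its density $g_k$. On $\cG$ we have $1\le k\le xn/2$, so $x/2\le-v_j\le1$ for $j\le k$. The sum $Z_1+\dots+Z_k$ is independent of the proportions of its terms. Therefore $g_k$ is a mixture of gamma densities with shape $k$ and scales in $[x/2,1]$, and
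\begin{equation}\label{lip}
|(\log g_k)'(H)|\le k/H+2/x\le C\qquad\text{for }H\ge cn .
\end{equation}
The left side of \eqref{onG} equals $\sigma\,\E[G_k(H_1)-G_k(H_0);\cG]$. Put $g=g_k(H_u)\one_{\cG}$. Then
\[
\sigma\frac{\dd}{\dd u}\E[G_k(H_u);\cG]=\E[g(D-\delta)]=\int_{(0,J]}\E[g(R_a-a^2)]\,\nu(\dd a).
\]
The interchange is allowed because $g$ is bounded and $\E|R_a|\le Cna^2$ by \eqref{R}. In view of Lemma \ref{drift}, it is enough to prove that
\begin{equation}\label{key}
\E[gR_a]\ge n\{d(a)-Ch^{1/4}a^2\}\,\E g,\qquad 0<a\le J .
\end{equation}

First let $a\le h$. Move one $E_i$ within $(0,h)$, keeping the others fixed. This does not affect $\cG$ or $k$. It changes $N(s)$ by at most one, and only for $s<h$. Since
\[
H_u=\int_{[0,J]}A_{N(s)}\{(1-u)\,\dd s+u\,\dd Q(s)\}+\sigma(1-u)\delta
\]
and $|B_j|\le r$, the value of $H_u$ changes by at most $r\max(h,Q(h))\le Ch^{1/4}$. By \eqref{lip}, $ge^{-E_i}$ changes by a factor of at most $e^{Ch^{1/4}}$. Integrating over $E_i$, we get
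\[
\E[gE_i\one(E_i<a)]\ge(1-Ch^{1/4})\,\frac{a^2}{2h}\,\E[g\one(E_i<h)].
\]
On $\cG$ we have $\sum_i\one(E_i<h)\ge n(\ell h-Ch^2)$, and $B_j\ge r-x-Ch$ for $j>N(h)$. Also
\[
(b(a)-a)A_{N(a)}\le\tfrac12na^2\theta(1-x)(1+Ch).
\]
The second form of \eqref{R} now gives
\[
\E[gR_a]\ge\tfrac12na^2\{\ell(r-x)-\theta(1-x)-Ch^{1/4}\}\,\E g .
\]
By \eqref{d0}, this is \eqref{key} for $a\le h$.

For $h<a\le J$, the first form of \eqref{R} and \eqref{close} give $R_a-R_h\ge n\{d(a)-d(h)-Cah^2\}$ on $\cG$. Adding \eqref{key} at $h$ proves \eqref{key} at $a$. This establishes \eqref{onG}, and we now fix $h$.

\emph{Step 3: the complement of $\cG$.} Let $\mathcal B$ be the part of $\cG^c$ on which
\[
\sigma\{\one(S+\sigma D>0)-\one(S+\sigma\delta>0)\}<0 .
\]
On $\mathcal B$ we have $D\le-\sigma S\le\delta$. We bound $D$ from below. Let $a\le J$. If $a\le\tau$, then $A_{N(s)}\ge A_{N(a)}>0$ for $s\le a$, so $R_a\ge-n(b(a)-a)\ge-Cna^2$. If $a>\tau$, then $A_{N(a)}\le0$, so $R_a\ge-na\ge-na^2/\tau$. Hence
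\[
\mathcal B\subset\cG_0^c\cap\{|S|\le Cn\delta(1+1/\tau)\}.
\]
Both $\cG_0$ and $\tau$ are determined by $Z_2,\dots,Z_n$. Given these variables, $S$ has a $\widetilde P$-density bounded by $C$, because $v_1=-x$. Moreover $\tau\ge n^{-1}\sum_{j\ge k_0}Z_j$ and $n-k_0\ge cn$, so $\widetilde\E\tau^{-2}\le C$. The Cauchy--Schwarz inequality and Lemma \ref{tilt}(b) give $\widetilde P(\mathcal B)\le Cn\delta e^{-\gamma n}$.

By \eqref{size}, $|D|\le Cn$ and $\delta\le C$. So on $\mathcal B$ we have $-\beta S=(\sigma\beta)(-\sigma S)\le C+Cn\beta_0$. If $\beta_0$ is small enough, it follows that
\[
P(\mathcal B)=M\,\widetilde\E[e^{-\beta S};\mathcal B]\le Cn\delta Me^{-\gamma n/2}.
\]
By \eqref{onG}, the left side in the lemma is at least
\[
\sigma\{P(S+\sigma\delta>0)-P(S>0)\}-P(\mathcal B).
\]
The first term is at least $c\delta M/\sqrt n$ by Lemma \ref{tilt}(a), and this proves the lemma.
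\end{proof}

\subsection{Perturbations at large ages}

A perturbation at a large age has an extremely small effect, but we still need its sign.

\begin{lemma}\label{tail}
Let $\varepsilon_1=(1-x_1)/(4r)$ and $\Gamma=\sigma\{P(L(Q)>0)-P(L(Q_J)>0)\}$. For every sufficiently large $J$, the following hold for large $n$.
\begin{enumerate}
\item[(a)] $\Gamma\ge-e^{-x_0nJ/2}$.
\item[(b)] If $\|\xi\|_\infty\le\varepsilon_1$, then $\Gamma\ge0$, with strict inequality if $\nu((J,\infty))>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $J\ge4/x_0$. From \eqref{R},
\[
R_a-S=-\int_a^\infty A_{N(s)}\,\dd s-b(a)A_{N(a)} .
\]
For $a\le\tau$ this is at least $-2nb(\tau)$. For $a>\tau$ it is non-negative. If $a>J$ and $N(a)=2$, it is at least $2|v_2|\ge x$. Define a measure $\nu'\le\nu$ on $(J,\infty)$ by $\nu'((J,a])=\min\{1,\nu((J,a])\}$. The last integral in \eqref{dec} is then at least $x(V^+-V^-)$, where
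\[
V^+=\int\one(E_{[3]}<a\le E_{[2]})\,\nu'(\dd a)\le1,\qquad V^-=\frac{2nb(\tau)}x\,\nu((J,\tau]).
\]
Note that $\min(1,V^-)\le 2nx^{-1}b(\tau)\,\nu'((J,\tau])$.

On $\{E_{[2]}\le J\}$ we have $V^+=V^-=0$, so this event contributes non-negatively to $\Gamma$. On $\{E_{[2]}>J\}$, since $Q_J$ has slope one beyond $J$,
\[
L(Q_J)=x(W-Z_1),\qquad xW=A_2Q_J(E_{[2]})+\sum_{k\ge3}B_kQ_J(E_{[k]}).
\]
The variables $W$, $V^+$ and $V^-$ are determined by $Z_2,\dots,Z_n$. Let $G$ be the standard exponential distribution function, which is $1$-Lipschitz. Given $Z_2,\dots,Z_n$, the contribution to $\Gamma$ is at least
\[
\sigma\{G(W+\sigma V^+-\sigma V^-)-G(W)\}\ge e^{-W-1}\one(W>1)V^+-\min(1,V^-).
\]
Therefore
\begin{equation}\label{gl}
\Gamma\ge\int\{\Gamma^+(a)-\Gamma^-(a)\}\,\nu'(\dd a),
\end{equation}
where
\[
\Gamma^+(a)=\E[e^{-W-1};\,W>1,\ E_{[3]}<a\le E_{[2]}],\qquad \Gamma^-(a)=\frac{2n}{x}\,\E[b(\tau);\,\tau\ge a].
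\]
A union bound gives $P(\tau\ge s)\le2^ne^{-k_0s}\le2^ne^{-x_0ns}$. Integrating by parts, we get for $a\ge J$ and large $n$
\begin{equation}\label{loss}
\Gamma^-(a)\le Cn2^ne^{-(x_0n-\theta)a}\le e^{-x_0na/2}.
\end{equation}
This proves (a).

Now assume $\|\xi\|_\infty\le\varepsilon_1$, and fix $a>J$. Put $s_0=1+2a/(n(1-x))$. For large $n$, $s_0+\varepsilon_1<a$. Consider the event that $E_1,E_2\in[a,a+1]$ and that all other $E_i$ lie in $[s_0,s_0+\varepsilon_1]$. On this event,
\[
\bigl|xW-(A_n-A_2)s_0-A_2Q_J(E_{[2]})\bigr|\le2rn\varepsilon_1\le n(1-x)/2 .
\]
Here $A_n=n(1-x)$, $-2\le A_2<0$ and $0\le Q_J(E_{[2]})\le a+2$. It follows that
\[
1<n(1-x)/2-4\le xW\le(n+2)s_0+n .
\]
The event has probability at least $(\varepsilon_1e^{-s_0-\varepsilon_1})^{n-2}e^{-2(a+1)}$. Hence $\Gamma^+(a)\ge e^{-C_1(n+a)}$, where $C_1$ depends only on $r$ and $\cX$, and not on $J$. If $J$ and $n$ exceed $4C_1/x_0$, then $x_0na/2>C_1(n+a)$ for every $a>J$. So the integrand in \eqref{gl} is positive by \eqref{loss}, which proves (b).
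\end{proof}

\subsection{The exact power inequalities}

\begin{theorem}\label{main}
Let $r\ge2$ and $0<\theta<r+1$. There is $I_0=I_0(r,\theta)>0$, and for every $\varepsilon>0$ there is $n_0=n_0(r,\theta,\varepsilon)$, such that the exact test of level $\alpha$ has the following properties for all $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $e^{-n(I^*-\varepsilon)}\le\alpha\le1-\varepsilon$, then $P_F(T_n>x)>\alpha$ for every non-exponential $F\in\cA_\theta$.
\item[(b)] If $e^{-nI_0}\le\alpha\le1-\varepsilon$, then $P_F(T_n>x)<\alpha$ for every non-exponential $F\in\cA^*_\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take any $x_1\in(1/r,x^*)$ and the interval $\cX$ of Lemma \ref{drift}. Choose $J$ large enough for Lemmas \ref{head} and \ref{tail}, and such that $x_0J/2>\max_{\cX}I$. Suppose that $x\in\cX$ and $\sigma\beta\ge-\beta_0$. Since $T_n$ is scale invariant, Lemma \ref{head} gives
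\[
\sigma\{P_F(T_n>x)-\alpha\}\ge c\,\delta M/\sqrt n+\Gamma .
\]
If $\|\xi\|_\infty\le\varepsilon_1$, both terms on the right are non-negative, and one is positive unless $\nu=0$. If $\|\xi\|_\infty>\varepsilon_1$, then $\delta\ge c$ by \eqref{size}. The right side is then at least $cn^{-1/2}e^{-nI(x)}-e^{-x_0nJ/2}$, which is positive for large $n$.

It remains to locate the critical value. Under exponentiality $T_n\to1/r$ in probability, so $\alpha\le1-\varepsilon$ implies $x\ge1/r-o(1)$.

For (a), choose $x_1$ with $I(x_1)>I^*-\varepsilon$. By Lemma \ref{tilt}(a), $x\le x_1$ for large $n$. Thus $x\in\cX$ and $\beta\ge-\beta_0$, as required for $\sigma=1$.

For (b), fix $x_1$ independently of $\varepsilon$. Choose $x_2\in(1/r,x_1)$ such that $\beta\le\beta_0$ on $[x_0,x_2]$, and put $I_0=I(x_2)/2$. For large $n$ we have $x\in[x_0,x_2]$, as required for $\sigma=-1$.
\end{proof}

\begin{corollary}
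Fix $\alpha\in(0,1)$ and $r\ge2$. For all sufficiently large $n$, the exact test is an unbiased test, of size exactly $\alpha$, of the hypothesis DNDSE against the non-exponential INDSE laws. The same holds for increasing against decreasing mean time to failure.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\theta=2$ and with $\theta=1$.
\end{proof}

\section{The case of small levels}\label{s4}

Let $\chi(s)=P(S>0\mid E_1=s)$. If $E_1=0$, the statistic equals $S_{n-1}$, formed from the spacings of the other observations. Moving $E_1$ from $0$ to $s$ changes it by at most $rs$. Hence, for all $n\ge r$ and $x\in(0,1)$, the function $\chi$ is continuous at zero and
\begin{equation}\label{chi0}
\alpha-\chi(0)=P(-v_nZ_n<S_{n-1}\le0)=\int_{-\infty}^0e^{u/v_n}p_{n-1}(u)\,\dd u=v_np_n(0)>0 .
\end{equation}

\begin{lemma}\label{crit}
Let $n\ge\max(r,3)$ and $x>w_2$. If
\begin{equation}\label{critq}
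\frac{p_{n-1}(0)}{p_n(0)}<\kappa:=\frac{\theta(1-x)}{r-x},
\end{equation}
then $P_F(T_n>x)<\alpha$ for some $F\in\cA_\theta$ with a smooth positive density. In particular, this holds if $x>w_{n-1}$.
\end{lemma}

\begin{proof}
As $v_1,v_2<0$, the density $p_{n-1}$ is continuous. Given $E_1=s$, we have $S=S_{n-1}+(r-x)s$ unless $Z_{n-1}<(n-1)s$. Integrating first over $Z_1$ shows that $P(|S_{n-1}|\le rs,\ Z_{n-1}<(n-1)s)=O(s^2)$. Therefore
\begin{equation}\label{chi1}
\chi_0(s):=\chi(s)-\chi(0)=(r-x)p_{n-1}(0)\,s+o(s).
\end{equation}

Let $\varphi\ge0$ be smooth and non-zero, with compact support in $(0,\infty)$. Put $\zeta(s)=\int\rho_a(s)\varphi(a)\,\dd a$ and $Q(s)=s+\varepsilon\zeta(s)$. For small $\varepsilon>0$, $Q$ is an increasing diffeomorphism of $[0,\infty)$. It satisfies \eqref{mQ} with the decreasing function $m(s)=1+\varepsilon\int_s^\infty\varphi$, so the law of $Q(E)$ belongs to $\cA_\theta$. Its density has $L^1$-derivative $-(\zeta e^{-s})'$ at $\varepsilon=0$. The derivative of the power at $\varepsilon=0$ is thus
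\[
-n\int_0^\infty\chi_0(s)\,(\zeta e^{-s})'\,\dd s=n\int\Omega(a)\varphi(a)\,\dd a,
\]
where
\[
\Omega(a)=b(a)e^{-a}\chi_0(a)-\int_0^a\chi_0(s)(1-s)e^{-s}\,\dd s-(b(a)-a)\int_a^\infty\chi_0(s)e^{-s}\,\dd s .
\]
By \eqref{chi0} and \eqref{chi1},
\[
\Omega(a)=\tfrac12a^2\{(r-x)p_{n-1}(0)-\theta(1-x)p_n(0)+o(1)\}\qquad(a\downarrow0).
\]
Under \eqref{critq}, the derivative is therefore negative when $\varphi$ is supported close to zero. Finally, if $x>w_{n-1}$, then $S_{n-1}<0$, and so $p_{n-1}(0)=0$ by continuity.
\end{proof}

\begin{theorem}\label{bias}
Let $r\ge2$, $0<\theta<r+1$ and $\varepsilon>0$. For all sufficiently large $n$ and every $0<\alpha\le e^{-n(I^*+\varepsilon)}$, the exact test of level $\alpha$ has power less than $\alpha$ at some $F\in\cA_\theta$ with a smooth positive density.
\end{theorem}

\begin{proof}
By Lemma \ref{tilt}(a), there is $x_3>x^*$ such that $x\ge x_3$ for large $n$. We verify \eqref{critq} uniformly for $x\in[x_3,1)$.

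Since $\Theta(x)<\theta<r+1$ and $x>1/r$, we have $\ell<\kappa<1$. Hence $\beta'=(1-\kappa)/(1-x)$ lies in $(0,\beta)$, and $1-\beta'(w-x)=\kappa+\beta'(1-w)$. The function $u\mapsto\int_0^1\{1-u(y^{r-1}-x)\}^{-1}\dd y$ is strictly convex and equals one at $0$ and at $\beta$. Its value at $\beta'$ is therefore less than one. This value is continuous in $x$. It is also at most $\log(1+\beta'/\kappa)/\beta'$, which tends to zero as $x\uparrow1$. So it is at most $1-2\omega$ throughout $[x_3,1)$, for some $\omega>0$.

Put $e_k=1/(1-\beta'v_k)\in(0,1/\kappa]$. Since $w_k\le(k/n)^{r-1}$, comparison with the integral gives
\[
\sum_{k=1}^ne_k\le(1-2\omega)n+1/\kappa .
\]

\emph{Case 1: $n\kappa>6/\omega^2$.} After tilting by $e^{\beta'S}$, the variable $\beta'S$ has the law of $\sum(e_k-1)Z_k$ with standard exponential $Z_k$. Its mean is at most $-\omega n$, and its variance is at most $n+n/\kappa<\omega^2n^2/3$. Every mode of a unimodal law lies within $\sqrt3$ standard deviations of the mean \citep{jr}. So all modes of the log-concave function $e^{\beta'u}p_n(u)$ are negative, and $p_n'(0)<-\beta'p_n(0)$. Convolution with an exponential density gives $p_{n-1}=p_n+v_np_n'$. Hence $p_{n-1}(0)/p_n(0)<1-v_n\beta'=\kappa$.

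\emph{Case 2: $n\kappa\le6/\omega^2$.} Now $v_n=1-x\le C/n$. By Lemma \ref{crit} we may assume $x\le w_{n-1}$, so that $v_n\ge1/n$ and $\kappa\ge c/n$. Tilting $S_{n-1}$ by $e^{S_{n-1}/v_n}$ in \eqref{chi0}, we obtain
\[
\frac{p_{n-1}(0)}{p_n(0)}=\frac{f_Y(0)}{P(Y\le0)},\qquad Y=\sum_{k<n}\Bigl(\frac{v_n}{1-w_k}-1\Bigr)Z_k,
\]
where $f_Y$ is the density of $Y$. The $k$th coefficient lies between $-1$ and $C/(n-k)-1$, and the first equals $-x$. By Bernstein's inequality, $P(Y+xZ_1\ge0)\le e^{-cn}$. Integrating over $Z_1$ gives $f_Y(0)\le x^{-1}e^{-cn}$, and also $P(Y\le0)\ge1-e^{-cn}$. So \eqref{critq} holds for large $n$.
\end{proof}

\begin{corollary}\label{sharp}
Let $r\ge2$, $0<\theta<r+1$ and $0<\varepsilon<1$. For all sufficiently small $\alpha$, the exact test of level $\alpha$ is
\begin{align*}
&\text{unbiased against $\cA_\theta$ for every } n\ge(1+\varepsilon)\log(1/\alpha)/I^*,\\
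&\text{biased against $\cA_\theta$ for every $n$ with } \max(r,3)\le n\le(1-\varepsilon)\log(1/\alpha)/I^* .
\end{align*}
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{main}(a). Theorem \ref{bias} gives the second, except for a finite set of values of $n$ that does not depend on $\alpha$. For each of these, $x\to1$ as $\alpha\to0$, and the last statement of Lemma \ref{crit} applies.
\end{proof}

In particular, unbiasedness at all levels, which holds for IFRA, fails on $\cA_\theta$ however small $\theta>0$ is.

\section{The case of mean residual life alternatives}\label{s5}

A distribution is DMRL if $\int_t^\infty\bar F/\bar F(t)$ is finite and decreasing. We now show that Theorem \ref{main} has no analogue for this class, whatever statistic is used. The conclusion passes to every larger class, such as new better than used in expectation. We write $\E_0$ for expectation under the standard exponential law.

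\begin{theorem}\label{dmrl}
Let $\psi(X_1,\dots,X_n)\in[0,1]$ be any test with $\E_0\psi\le\alpha$ and $\E_F\psi\ge\alpha$ for every non-exponential DMRL law $F$. Then $\E_0\psi=\alpha$, and
\[
\E_0\Bigl[\psi\sum_{i=1}^nf(X_i)\Bigr]=0
\]
for every integrable $f$ with $\E_0f(X_1)=0$. In particular, the exact test based on $T_n$ is biased against DMRL for every $n\ge r$ and every $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
Let $\chi(s)=n^{-1}\sum_i\E_0[\psi\mid X_i=s]$. We show that $\chi$ is constant almost everywhere. Put $\Xi(s)=\int_0^\infty\chi(s+u)ue^{-u}\dd u$. Then $\Xi$ is bounded, $\Xi'$ is bounded and Lipschitz, and
\[
\int_s^\infty\chi(u)e^{-u}\,\dd u=(\Xi-\Xi')(s)\,e^{-s},\qquad \chi=\Xi-2\Xi'+\Xi''\quad\text{a.e.}
\]
Let $k$ be smooth and non-constant, with $k'\ge0$ compactly supported in $(0,\infty)$. For small $\varepsilon>0$, the hazard rate $(1-\varepsilon k')/(1-\varepsilon k)$ defines a law with mean residual life $1-\varepsilon k$. This law is DMRL and not exponential. Letting $\varepsilon\downarrow0$ gives $\E_0\psi=\alpha$.

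The density of this law has $L^1$-derivative $\{k(s)-k'(s)-\int_0^s(k-k')\}e^{-s}$ at $\varepsilon=0$. By Fubini's theorem and integration by parts, the derivative of the power is $n$ times
\[
\int_0^\infty(k-k')(\Xi''-\Xi')e^{-s}\,\dd s=-k(0)\,\Xi'(0)-\int_0^\infty k'\,\Xi''e^{-s}\,\dd s .
\]
This must be non-negative for every real $k(0)$ and every admissible $k'$. Hence $\Xi'(0)=0$ and $\Xi''\le0$ a.e. A bounded concave function on $[0,\infty)$ with initial slope zero is constant. So $\chi$ is constant a.e.

For the test based on $T_n$, the function $\chi$ is continuous at zero and $\chi(0)<\alpha$ by \eqref{chi0}. That test is therefore biased.
\end{proof}

Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ point.

\begin{corollary}
Let $\psi_n$ be tests as in Theorem \ref{dmrl}, with a fixed level $\alpha$. Let $F_n$ be alternatives whose sample likelihood ratios $\Lambda_n$ satisfy, under the standard exponential law,
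\[
\log\Lambda_n=n^{-1/2}\sum_{i=1}^nf(X_i)-\varsigma^2/2+o_P(1),\qquad \E_0f=0,\quad \E_0f^2=\varsigma^2\in(0,\infty).
\]
Then $\limsup_n\E_{F_n}\psi_n\le\Phi(\varsigma-z_{\alpha/2})+\Phi(-\varsigma-z_{\alpha/2})$.
\end{corollary}

\begin{proof}
We follow the generalized Neyman--Pearson argument. Put $V_n=\sum f(X_i)/(\varsigma\sqrt n)$. By Theorem \ref{dmrl}, for any constants $c_0$ and $c_1$,
\[
\E_0[\psi_n\Lambda_n]\le c_0\alpha+\E_0(\Lambda_n-c_0-c_1V_n)^+ .
\]
The pair $(V_n,\Lambda_n)$ converges in law to $(V,e^{\varsigma V-\varsigma^2/2})$, with $V$ standard normal. The second coordinate of the limit has mean one. So $\Lambda_n$ is uniformly integrable, as is $V_n$, and $\E_{F_n}\psi_n=\E_0[\psi_n\Lambda_n]+o(1)$. Choose the line $c_0+c_1V$ to meet $e^{\varsigma V-\varsigma^2/2}$ at $V=\pm z_{\alpha/2}$. The right side then converges to $\E[e^{\varsigma V-\varsigma^2/2};|V|>z_{\alpha/2}]$, which is the stated bound.
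\end{proof}

\begin{remark}\rm
The loss is real. The increasing hazard rates $1-cn^{-1/2}(e^{-(r-1)s}-1/r)$, with $c>0$, have
\[
f(s)=c\Bigl\{\frac r{r-1}\bigl(1-e^{-(r-1)s}\bigr)-\frac sr-1+\frac1r\Bigr\}.
\]
This is $c$ times the influence function of $T_n$. So the exact test has the one-sided limiting power $\Phi(\varsigma-z_\alpha)$, and it is unbiased against INDSE for large $n$. At level $0.05$ and power $0.8$, a test that is unbiased against DMRL needs asymptotically at least $1.26$ times as many observations for these alternatives.
\end{remark}

\section{Numerical values}\label{s6}

In \eqref{par}, $\phi=-z^{-1}\log(1-z)$ for $r=2$, and $\phi=z^{-1/2}\operatorname{artanh}\sqrt z$ for $r=3$. Solving $\Theta=\theta$ in \eqref{ITheta} gives the rounded values in Table \ref{tab}, where $z^*$ corresponds to $x^*$. For the NDSE test against INDSE, the transition occurs at the critical value $\widehat\Delta^*=1-3x^*\approx-0.32$. The last column refers to the limit $\alpha\to0$, and is not a sample size rule at a given level.

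\begin{table}[ht]
\centering
\caption{The constants of Corollary \ref{sharp}}\label{tab}
\medskip
\begin{tabular}{llcccc}
\hline
Test & Class & $z^*$ & $x^*$ & $I^*$ & $1/I^*$\\
\hline
Total time on test ($r=2$) & DMTTF ($\theta=1$) & 0.908 & 0.68 & 0.209 & 4.79\\
Total time on test ($r=2$) & INDSE ($\theta=2$) & 0.621 & 0.58 & 0.038 & 26.1\\
NDSE ($r=3$) & DMTTF ($\theta=1$) & 0.902 & 0.53 & 0.184 & 5.44\\
NDSE ($r=3$) & INDSE ($\theta=2$) & 0.696 & 0.44 & 0.056 & 17.8\\
\hline
\end{tabular}
\end{table}

\begin{example}\rm
Bias also occurs at conventional levels. For $x\ge w_{n-1}$, only $v_n$ is positive, and $\alpha=\prod_{k<n}(1-x)/(1-w_k)$. By Lemma \ref{crit}, the NDSE test is therefore biased against INDSE at every level when $n=3$, at $\alpha<4/9$ when $n=4$, at $\alpha<0.15$ when $n=5$, and at $\alpha\le0.04$ when $n=6$. These cases include the first rows of the table of critical values in \citet{kg}.
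\end{example}

\section{Conclusion}

The NDSE test and the cumulative total time on test procedure are exactly unbiased against the INDSE and DMTTF classes once the sample is large enough, and the exponential law is then least favourable in the dual classes. As the level tends to zero, the required sample size is asymptotic to an explicit multiple of $\log(1/\alpha)$. For DMRL alternatives, exact unbiasedness and one-sided local power are incompatible. The proof does not give a numerical value of $n_0$ in Theorem \ref{main}, and the constant $I_0$ for the dual class is not claimed to be sharp. Censored samples are not covered.

\begin{thebibliography}{99}\small
\bibitem[Bahadur and Ranga Rao(1960)]{br} Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.
\bibitem[Barlow and Proschan(1965)]{bp65} Barlow, R. E. and Proschan, F. (1965). \emph{Mathematical Theory of Reliability}. Wiley, New York.
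\bibitem[Barlow and Proschan(1966)]{bp66} Barlow, R. E. and Proschan, F. (1966). Inequalities for linear combinations of order statistics from restricted families. \emph{Ann. Math. Statist.} 37, 1574--1592.
\bibitem[Bickel and Doksum(1969)]{bd} Bickel, P. J. and Doksum, K. A. (1969). Tests for monotone failure rate based on normalized spacings. \emph{Ann. Math. Statist.} 40, 1216--1235.
\bibitem[Gail and Gastwirth(1978)]{gg} Gail, M. H. and Gastwirth, J. L. (1978). A scale-free goodness-of-fit test for the exponential distribution based on the Gini statistic. \emph{J. R. Stat. Soc. B} 40, 350--357.
\bibitem[Hollander and Proschan(1972)]{hp72} Hollander, M. and Proschan, F. (1972). Testing whether new is better than used. \emph{Ann. Math. Statist.} 43, 1136--1146.
\bibitem[Hollander and Proschan(1975)]{hp75} Hollander, M. and Proschan, F. (1975). Tests for the mean residual life. \emph{Biometrika} 62, 585--593.
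\bibitem[Jahanshahi et al.(2020)]{jah} Jahanshahi, S. M. A., Zarei, H. and Khammar, A. H. (2020). On cumulative residual extropy. \emph{Probab. Engrg. Inform. Sci.} 34, 605--625.
\bibitem[Johnson and Rogers(1951)]{jr} Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. \emph{Ann. Math. Statist.} 22, 433--439.
\bibitem[Kandpal and Gupta(2024)]{kg} Kandpal, G. and Gupta, N. (2024). A goodness-of-fit test for testing exponentiality based on normalized dynamic survival extropy. arXiv:2407.11634.
\bibitem[Kattumannil and Anisha(2019)]{ka} Kattumannil, S. K. and Anisha, P. (2019). A simple non-parametric test for decreasing mean time to failure. \emph{Statist. Papers} 60, 73--87.
\bibitem[Kayid et al.(2013)]{kay} Kayid, M., Ahmad, I. A., Izadkhah, S. and Abouammoh, A. M. (2013). Further results involving the mean time to failure order, and the decreasing mean time to failure class. \emph{IEEE Trans. Reliab.} 62, 670--678.
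\bibitem[Klefsj\"o(1982)]{kle} Klefsj\"o, B. (1982). On aging properties and total time on test transforms. \emph{Scand. J. Statist.} 9, 37--41.
\bibitem[Lad et al.(2015)]{lad} Lad, F., Sanfilippo, G. and Agr\`o, G. (2015). Extropy: complementary dual of entropy. \emph{Statist. Sci.} 30, 40--58.
\bibitem[Lando et al.(2021)]{lao} Lando, T., Arab, I. and Oliveira, P. E. (2021). Transform orders and stochastic monotonicity of statistical functionals. arXiv:2112.02383.
\bibitem[Lov\'asz and Vempala(2007)]{lv} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\bibitem[Marshall et al.(1967)]{mop} Marshall, A. W., Olkin, I. and Proschan, F. (1967). Monotonicity of ratios of means and other applications of majorization. In \emph{Inequalities} (O. Shisha, ed.), 177--190. Academic Press, New York.
\end{thebibliography}

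\end{document}
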